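\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,braket,hyperref}

\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}
\renewcommand{\thesubsubsection}{\arabic{subsubsection}}
\newcommand{\trev}{\tau_{\mathrm{rev}}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{An Elementary Proof of the Quantum Speedup\\ for Nonreversible Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

A reflection through the stationary distribution of a Markov chain is a basic step in quantum sampling. Claudon, Piquemal and Monmarch\'e showed that, for a nonreversible chain, it can be implemented at cost $\mathcal O(\sqrt{\trev\tau(\epsilon)}\log(1/\epsilon))$, where $\trev$ is the reversibilization time and $\tau(\epsilon)$ the mixing time. Their proof applies a quantum singular value transform to a power of the kernel. We give a short, self-contained proof that needs neither the power nor the transform. A triangle inequality shows that the one-step additive reversibilization already has a large enough gap. A one-line operator identity and a geometric sum then yield the reflection. With different weights, the same circuit proves their second main result, which does not use the time-reversal.

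\section*{Main}

\subsubsection{Introduction}

Quantum Monte Carlo algorithms access a distribution $\pi$ through the state $\ket\pi=\sum_x\sqrt{\pi(x)}\ket x$ and the reflection $2\ket\pi\bra\pi-1$. When $\pi$ is stationary for a reversible chain, Szegedy's walk \cite{szegedy} provides this reflection at a cost governed by the inverse square root of the spectral gap. Magniez, Nayak, Roland and Santha proved this by phase estimation \cite{mnrs}, and later constructions use fewer ancilla qubits \cite{css,claudon,lll}. The method of \cite{mnrs} also applies to a nonreversible kernel $P$. Its cost then depends on the singular value gap of $P$, which can vanish even when $P$ mixes quickly.

Claudon, Piquemal and Monmarch\'e \cite{cpm} obtained two results for nonreversible chains. The first, their Proposition 1, reflects through $\ket\pi$ at cost $\mathcal O(\sqrt{\trev\tau(\epsilon)}\log(1/\epsilon))$ for every ergodic kernel. Its proof encodes $P^{\trev}$, applies generalized quantum signal processing \cite{gqsp,gqsvt}, and computes the scaling factor of a Dolph--Chebyshev polynomial. The second, their Proposition 3, uses forward steps only and reflects through an approximation of $\ket\pi$. Its proof also needs an extremal property of that polynomial and an approximation of the sign function \cite{ey}. Drif \cite{drif} recently removed the scaling factor from the second construction, but kept signal processing in both and the power of $P$ in the first.

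The shortest route to the first result that we can assemble from earlier work has four steps. One encodes $P^{\trev}$ as a product of block encodings \cite{gslw}, converts singular values into eigenphases by the Jordan--Szegedy decomposition, runs the circuit of \cite{mnrs}, and applies Paulin's bound on the pseudo-spectral gap \cite{paulin}. This raises a question.

How much of this machinery does the speedup need?

We show that the first two steps can be dropped, and we prove what is needed of the other two in a few lines each. The argument rests on two observations:
\begin{itemize}
\item the additive reversibilization $(P+P^\star)/2$ has gap at least $1/(4\trev\tau)$, so no power of $P$ has to be encoded, and
\item the circuit only needs the real parts of the eigenvalues of the walk, and a single identity locates them.
\end{itemize}
Sections \ref{sec:background} and \ref{sec:curved} contain the whole proof of the first result. The only theorem it quotes is the diagonalizability of Hermitian and unitary matrices. The second result, in Section \ref{sec:flat}, also uses the Perron--Frobenius theorem and Hoeffding's inequality.

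The individual tools have precedents. The circuit is that of \cite[Theorem 6]{mnrs} without its Fourier transforms, and its filter also appears in \cite{claudon}. The walk and the extra qubit that makes an encoding Hermitian come from qubitization \cite{lc}, and the real part of the walk is used in \cite{drif}. Both reversibilizations were studied by Fill \cite{fill}. Our triangle inequality is an instance of path comparison \cite{dsc}. The closest gap estimates that we know are Chatterjee's \cite[Sections 1.4 and 1.9]{chatterjee}. In the notation below they give $\gamma_A\geq\gamma_k^2/(8k^2)$, whereas the speedup requires a bound linear in $\gamma_k$. What we add is the reduction of the theorem to the additive reversibilization and the resulting elementary proofs.

\subsubsection{Technical background}\label{sec:background}

\paragraph{Markov chains and mixing time.}
Let $P$ be an ergodic kernel on a finite set $\mathbb S$ with at least two states, and let $\pi$ be its stationary distribution. The time-reversal $P^\star(x,y)=\pi(y)P(y,x)/\pi(x)$ is a Markov kernel and is the adjoint of $P$ in $L^2(\pi)$. A function $f$ is \emph{centered} if $\sum_x\pi(x)f(x)=0$. Both kernels fix constants and preserve centered functions. For $0<\epsilon<1/2$, the mixing time $\tau(\epsilon)$ is the least $t$ such that
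\[
\sum_y|P^t(x,y)-\pi(y)|\leq2\epsilon\qquad\text{for all }x.
\]
It is at least $1$, since some state has $\pi(x)\leq1/2$. We write $\tau=\tau(1/4)$.

\paragraph{Spectral gaps.}
On centered functions, let $1-\gamma_A$ be the largest eigenvalue of $(P+P^\star)/2$, and let $1-\gamma_k\in[0,1]$ be the largest eigenvalue of $P^k(P^\star)^k$. The pseudo-spectral gap is $\max_{k\geq1}\gamma_k/k$. The reversibilization time $\trev$ is the least $k$ that attains this maximum.

\paragraph{Encoding the chain.}
For a probability distribution $q$, write $\ket q=\sum_t\sqrt{q(t)}\ket t$. Define the isometries
\[
\square\ket x=\ket x\ket{P(x,\cdot)},\qquad \square^\star\ket x=\ket x\ket{P^\star(x,\cdot)},
\]
and let $S$ swap the two registers. As in \cite[Eq.~(2)]{cpm} and \cite{mnrs}, we are given unitary oracles sending $\ket{x,0}$ to $\square\ket x$ and to $\square^\star\ket x$. A \emph{query} is a possibly controlled call to one of them or to its inverse. The Szegedy operators $R=2\square\square^\dag-1$ and $R^\star=2\square^\star(\square^\star)^\dag-1$ cost two queries each. Section \ref{sec:access} explains how to count these operators directly. As in \cite{cpm}, a circuit may depend on the spectral parameters of the chain.

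\paragraph{Walks and reflections.}
Let $U$ be a Hermitian unitary and $V$ an isometry. Set
\[
H=V^\dag UV,\qquad W=(2VV^\dag-1)U.
\]
Since $W^\dag V=UV$ and $WV=2VH-UV$, we have
\begin{equation}\label{eq:real}
\tfrac12(W+W^\dag)V=VH.
\end{equation}
The operator $\frac12(W+W^\dag)$ acts as $\re z$ on the $z$-eigenspace of the unitary $W$. Hence, if $Hv=hv$, then $Vv$ is a sum of eigenvectors of $W$ whose eigenvalues have real part $h$.

We say that a circuit $G$ \emph{reflects through $\ket\phi$ with error $\epsilon$} if, for a known ancilla state $\ket a$,
\begin{equation}\label{eq:goal}
\big\|G(\ket a\otimes V)-\ket a\otimes V(2\ket\phi\bra\phi-1)\big\|\leq\epsilon
\end{equation}
in spectral norm. Multiplying by $\bra a\otimes V^\dag$ shows that $G$ is then a projected unitary encoding of the reflection up to error $\epsilon$, which is the notion used in \cite{cpm}.

\paragraph{The clock circuit.}
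Let $q$ be a distribution on $\{0,\dots,m-1\}$. Take $n$ registers, called clocks, in the state $\ket a=\ket q^{\otimes n}$. For an orthogonal projector $\Pi$ on the clocks, define
\begin{equation}\label{eq:circuit}
\Lambda=\sum_{t_1,\dots,t_n}\ket{t_1,\dots,t_n}\bra{t_1,\dots,t_n}\otimes W^{t_1+\dots+t_n},
\qquad G=\Lambda^\dag(2\Pi-1)\Lambda .
\end{equation}
This circuit uses $2n(m-1)$ controlled applications of $W^{\pm1}$. If $w$ is a unit vector with $Ww=zw$, then $\Lambda(\ket a\otimes w)=\ket{q_z}^{\otimes n}\otimes w$, where $\ket{q_z}=\sum_t\sqrt{q(t)}z^t\ket t$. With $\alpha(z)=\|\Pi\ket{q_z}^{\otimes n}\|^2$, it follows that
\begin{equation}\label{eq:error}
\|(G-1)(\ket a\otimes w)\|=2\sqrt{1-\alpha(z)},\qquad
\|(G+1)(\ket a\otimes w)\|=2\sqrt{\alpha(z)}.
\end{equation}
Both error vectors have $w$ as their last tensor factor, so orthogonal eigenvectors give orthogonal errors. A bound valid for each eigenvector in an orthonormal family therefore holds for all unit vectors in its span.

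\begin{Lem}\label{lem:reflect}
Let $0<\delta\leq2$ and $0<\epsilon<1$. Suppose that $H$ fixes a unit vector $\ket\phi$ and that its eigenvalues on $\ket\phi^\perp$ are at most $1-\delta$. Then a clock circuit reflects through $\ket\phi$ with error $\epsilon$, using at most $12\delta^{-1/2}\lceil\log_2(2/\epsilon)\rceil$ controlled applications of $W^{\pm1}$.
\end{Lem}

\noindent\textbf{Proof.}
Let $m$ be the least power of two with $m\geq\sqrt{8/\delta}$, and let $n=\lceil\log_2(2/\epsilon)\rceil$. Then $2nm\leq12n\delta^{-1/2}$. Take $q$ uniform and $\Pi=\ket a\bra a$. We have $\alpha(1)=1$. If $\re z\leq1-\delta$, then $|1-z|^2=2-2\re z\geq2\delta$, and
\[
\sqrt{\alpha(z)}=\left|\frac{1-z^m}{m(1-z)}\right|^n\leq\left(\frac2{m\sqrt{2\delta}}\right)^n\leq2^{-n}\leq\frac\epsilon2 .
\]
By \eqref{eq:real}, the vector $V\ket\phi$ involves only the eigenvalue $z=1$, while $Vv$ involves only eigenvalues with $\re z\leq1-\delta$ when $v\perp\ket\phi$. So \eqref{eq:error} gives \eqref{eq:goal}.
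\textbf{End of proof.}

\subsubsection{Reflection through the stationary distribution}\label{sec:curved}

We apply Lemma \ref{lem:reflect} to the additive reversibilization. We first bound its gap. The second inequality below is a form of Paulin's bound \cite{paulin}.

\begin{Lem}\label{lem:gap}
For every $k\geq1$ and $0<\epsilon<1/2$,
\[
\gamma_k\leq2k^2\gamma_A\qquad\text{and}\qquad\gamma_{\tau(\epsilon)}\geq1-2\epsilon .
\]
\end{Lem}

\noindent\textbf{Proof.}
Choose a real centered $f$ with $\|f\|_\pi=1$ and $\langle f,Pf\rangle_\pi=1-\gamma_A$. Let $(X_t)$ be the chain started from $\pi$. Each increment $f(X_{t+1})-f(X_t)$ has mean square $2-2\langle f,Pf\rangle_\pi=2\gamma_A$. Therefore
\[
\gamma_k\leq1-\|(P^\star)^kf\|_\pi^2\leq2-2\langle f,P^kf\rangle_\pi
=\mathbb E\big[(f(X_k)-f(X_0))^2\big]\leq2k^2\gamma_A .
\]
The first step uses the definition of $\gamma_k$, and the second is $\|f-(P^\star)^kf\|_\pi^2\geq0$. The last is the triangle inequality in $L^2$ for a sum of $k$ increments.

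Next, let $t=\tau(\epsilon)$. Choose a centered $f$ with $P^t(P^\star)^tf=(1-\gamma_t)f$ and $\max|f|=1$. The function $g=(P^\star)^tf$ is centered and satisfies $|g|\leq1$, so
\[
1-\gamma_t=\max_x|P^tg(x)|=\max_x\Big|\sum_y\big(P^t(x,y)-\pi(y)\big)g(y)\Big|\leq2\epsilon .
\]
\textbf{End of proof.}

\medskip
Because $\trev$ maximizes $\gamma_k/k$, the lemma gives
\begin{equation}\label{eq:gap}
\gamma_A\;\geq\;\frac1{2\trev}\cdot\frac{\gamma_{\trev}}{\trev}
\;\geq\;\frac1{2\trev}\cdot\frac{\gamma_{\tau(\epsilon)}}{\tau(\epsilon)}
\;\geq\;\frac{1-2\epsilon}{2\trev\tau(\epsilon)} .
\end{equation}
In particular, $\gamma_A\geq1/(4\trev\tau)$.

It remains to encode $(P+P^\star)/2$. The curved discriminant $\mathcal D=\square^\dag S\square^\star$ has entries
\[
\mathcal D(x,y)=\sqrt{P(x,y)P^\star(y,x)}=\sqrt{\pi(x)/\pi(y)}\,P(x,y).
\]
The unitary map $f\mapsto\sum_x\sqrt{\pi(x)}f(x)\ket x$ thus identifies $P$, $P^\star$ and the constant function $1$ with $\mathcal D$, $\mathcal D^\dag$ and $\ket\pi$. Add a qubit for the direction of time and take
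\begin{equation}\label{eq:encoding}
V=\frac{\ket0\otimes\square+\ket1\otimes\square^\star}{\sqrt2},\qquad
U=(\ket0\bra1+\ket1\bra0)\otimes S .
\end{equation}
Then $H=(\mathcal D+\mathcal D^\dag)/2$. One Hadamard gate and two queries implement $V$, so a controlled $W^{\pm1}$ costs four queries. Lemma \ref{lem:reflect} applies with $\ket\phi=\ket\pi$ and any $0<\delta\leq\gamma_A$. We have proved the following.

\begin{Prop}\label{prop:main}
Let $P$ be an ergodic kernel on a finite state space and let $0<\epsilon\leq1/4$. A clock circuit reflects through $\ket\pi$ with error $\epsilon$ using $\mathcal O(\gamma_A^{-1/2}\log(1/\epsilon))$ queries, and
\[
\gamma_A^{-1/2}\leq2\sqrt{\trev\tau}\leq2\sqrt{\trev\tau(\epsilon)} .
\]
In particular, $\mathcal O\big(\sqrt{\trev\tau(\epsilon)}\log(1/\epsilon)\big)$ queries suffice. The implied constants are absolute.
\end{Prop}

This is the bound of \cite[Proposition 1]{cpm}. The cutoff $1/4$ only fixes the constants. By \eqref{eq:gap}, it can be replaced by any number below $1/2$, which is the range of Paulin's bound.

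\subsubsection{Reflection from the flat discriminant}\label{sec:flat}

Suppose now that only forward steps are available. Take $V=\square$ and $U=S$. Then $W=RS$, and $H$ is the flat discriminant $D(x,y)=\sqrt{P(x,y)P(y,x)}$. Its leading eigenvalue may be smaller than $1$, in which case the clocks are disturbed even on the target state. We therefore accept when sufficiently many clocks are found in the state $\ket q$.

Voting among repeated phase tests is standard \cite{nwz}, and so are nonuniform weights \cite{css,apel}. We choose geometric weights because one clock then passes with probability close to $\delta/(\delta+1-\re z)$, which is monotone in $\re z$. This leads to the next statement, proved in the Methods.

\begin{Prop}\label{prop:vote}
Fix any $c\in(0,1)$, and let $0<\delta\leq1$ and $0<\epsilon\leq1/2$. Suppose that $H$ has a unit eigenvector $\ket\phi$ with eigenvalue at least $1-c\delta$, and that its eigenvalues on $\ket\phi^\perp$ are at most $1-\delta$. Then a clock circuit reflects through $\ket\phi$ with error $\epsilon$, using $\mathcal O(\delta^{-1/2}\log(1/\epsilon))$ controlled applications of $W^{\pm1}$. The implied constant depends only on $c$.
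\end{Prop}

Assume that $D$ is primitive, that is, some power of $D$ has only positive entries. By the Perron--Frobenius theorem, $D$ has a simple eigenvalue $\lambda>0$ that exceeds all others in modulus, with a positive unit eigenvector $\ket\mu$. Also, $\lambda=\braket{\mu|D|\mu}\leq\|D\|\leq1$. In the terminology of \cite{cpm}, $\mu$ is the most reversible distribution and
\[
Q(x,y)=\sqrt{\mu(y)/\mu(x)}\,D(x,y)/\lambda
\]
is the geometric reversibilization. Its gap $\gamma(Q)\in(0,1]$ is one minus the largest modulus of an eigenvalue other than $1$. Since $Q$ is similar to $D/\lambda$, the eigenvalues of $D$ on $\ket\mu^\perp$ are at most $\lambda(1-\gamma(Q))$.

\begin{Prop}\label{prop:flat}
Fix any $c\in(0,1)$ and let $0<\epsilon\leq1/2$. Let $P$ be ergodic with primitive flat discriminant, and suppose that
\begin{equation}\label{eq:condition}
\lambda\geq\frac{1-c}{1-c(1-\gamma(Q))}.
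\end{equation}
Then a clock circuit reflects through $\ket\mu$ with error $\epsilon$, using $\mathcal O(\gamma(Q)^{-1/2}\log(1/\epsilon))$ controlled applications of $R$. The implied constant depends only on $c$. In addition,
\begin{equation}\label{eq:overlap}
\braket{\mu|\pi}^2\geq1-\frac{\lambda-\braket{\pi|D|\pi}}{\lambda\gamma(Q)}.
\end{equation}
\end{Prop}

The proof is in the Methods. Proposition 3 of \cite{cpm} is this statement for one particular $c$, with $\tilde{\mathcal O}$ in place of $\mathcal O$. Drif \cite{drif} obtains the $\mathcal O$ bound for $c=1/16$.

\subsubsection{Counting Szegedy operators}\label{sec:access}

Reference \cite{cpm} expresses its first bound in uses of $R$ and $R^\star$, and charges $k$ uses for an encoding of $P^k$. This charge can be read in two ways, and the bound holds under both.

If the encoding is built from the one-step oracles behind $R$ and $R^\star$, the bound is Proposition \ref{prop:main}. Alternatively, the Szegedy operators $R_k$ and $R_k^\star$ of $P^k$ and $(P^\star)^k$ may be supplied at cost $k$ each. In that case, let $V$ be the isometry $\square$ of $P^k$, and let $U=SR_k^\star S$. Then
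\[
W=R_kSR_k^\star S,\qquad H=2\mathcal D^k(\mathcal D^\dag)^k-1 .
\]
For $k=\trev$, Lemma \ref{lem:reflect} with $\delta=2\gamma_k$ gives the cost $\mathcal O(k\gamma_k^{-1/2}\log(1/\epsilon))$. The last two inequalities of \eqref{eq:gap} give $k^2/\gamma_k\leq2\trev\tau$, as required.

Some access of this kind is necessary. We check in the Methods that no circuit attains the bound for all kernels when the one-step reflections $R$ and $R^\star$ are its only black boxes.

\subsubsection{Discussion}

\paragraph{Summary.}
The bound $\sqrt{\trev\tau}$ follows from the quadratic speedup for the reversible chain $(P+P^\star)/2$. The reversibilization time enters only as a way of bounding the gap of that chain. Since $\gamma_A^{-1/2}\leq\sqrt2\,k\gamma_k^{-1/2}$ for every $k$, the single walk \eqref{eq:encoding} matches the singular value construction for all powers of $P$ at once, up to a constant.

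The simplification costs workspace. The clocks occupy $\mathcal O(\log(1/\epsilon)\log(4/\delta))$ qubits, whereas signal processing adds only a constant number. The two propositions of \cite{cpm} make no claim about workspace. In exchange, the circuit of Proposition \ref{prop:main} needs no precomputed angles. Besides the oracles, it uses only Hadamard gates and reversible classical gates.

\paragraph{Research directions.}
Any lower bound on $\gamma_A$, obtained for instance from conductance or canonical paths, gives a quantum cost through Proposition \ref{prop:main}, without an estimate of the mixing time. For the flat discriminant, condition \eqref{eq:condition} may hold only after $P$ is replaced by a power. It would be useful to know when that power can also be avoided.

\section*{Methods}

\paragraph{Geometric clocks.}
We use Hoeffding's inequality \cite{hoeffding} in the following form. If $B$ is binomial with parameters $n$ and $p$, and $\eta>0$, then each of the events $B\geq n(p+\eta)$ and $B\leq n(p-\eta)$ has probability at most $e^{-2n\eta^2}$.

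\medskip
\noindent\textbf{Proof of Proposition \ref{prop:vote}.}
Define $\eta>0$ by $1/(1+c)=1/2+4\eta$. Choose $r\in(1/4,1)$ with $(1-r)^2=2r\delta$. Such an $r$ exists because $(1-r)^2-2r\delta$ is positive at $1/4$ and negative at $1$. It satisfies $1-r\geq\sqrt{\delta/2}$. Let $T$ have the geometric law $\mathbb P(T=t)=(1-r)r^t$ for $t\geq0$. For $|z|=1$,
\[
|\mathbb Ez^T|^2=\frac{(1-r)^2}{|1-rz|^2}=\frac{(1-r)^2}{(1-r)^2+2r(1-\re z)}=\frac\delta{\delta+1-\re z}.
\]

Let $m$ be the least power of two with $m\geq\sqrt{2/\delta}\ln(4/\eta)$, and let $q$ be the law of $T\bmod m$. The variables $T$ and $T\bmod m$ differ with probability $r^m\leq e^{-m(1-r)}\leq\eta/4$. Thus $\braket{q|q_z}=\mathbb Ez^{T\bmod m}$ is within $\eta/2$ of $\mathbb Ez^T$. Both numbers lie in the unit disk, so $p(z)=|\braket{q|q_z}|^2$ is within $\eta$ of $|\mathbb Ez^T|^2$. Consequently,
\[
p(z)\leq\tfrac12+\eta\quad\text{if }\re z\leq1-\delta,\qquad
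p(z)\geq\tfrac12+3\eta\quad\text{if }\re z\geq1-c\delta .
\]

Take $n=\lceil\eta^{-2}\ln(2/\epsilon)\rceil$. Let $\Pi$ project on the subspace where at least $(1/2+2\eta)n$ of the $n$ commuting projectors $\ket q\bra q$, one per clock, take the value $1$. Since $\ket{q_z}^{\otimes n}$ is a product state,
\[
\alpha(z)=\mathbb P\big(B\geq(\tfrac12+2\eta)n\big),
\]
where $B$ is binomial with parameters $n$ and $p(z)$. Hoeffding's inequality gives $\alpha(z)\leq\epsilon^2/4$ when $\re z\leq1-\delta$, and $1-\alpha(z)\leq\epsilon^2/4$ when $\re z\geq1-c\delta$. By \eqref{eq:real}, the first case covers $Vv$ for $v\perp\ket\phi$, and the second covers $V\ket\phi$. Hence \eqref{eq:error} gives \eqref{eq:goal}, at cost $2n(m-1)=\mathcal O(\delta^{-1/2}\log(1/\epsilon))$.
\textbf{End of proof.}

\medskip
The remaining gates are explicit. Since $q(t)\propto r^t$, the state $\ket q$ is a product of one-qubit states proportional to $\ket0+r^{2^{j-1}}\ket1$, for $0\leq j<\log_2m$. To apply $2\Pi-1$, undo these preparations, flip the sign if fewer than $(1/2+2\eta)n$ clocks read zero, and redo the preparations.

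The proof also yields the polynomial of \cite[Proposition 2]{cpm}, for every $c\in(0,1)$. Indeed, $p(e^{i\theta})=\sum_{s,t}q(s)q(t)\cos((s-t)\theta)$ is a polynomial in $\cos\theta$ of degree less than $m$. So $\alpha$ is a polynomial in $\re z$ of degree less than $nm$. It maps $[-1,1]$ into $[0,1]$ and satisfies the two bounds above.

\paragraph{The flat discriminant.}
It remains to apply Proposition \ref{prop:vote} to $H=D$.

\medskip
\noindent\textbf{Proof of Proposition \ref{prop:flat}.}
Set $\delta=1-\lambda(1-\gamma(Q))$, so that $\gamma(Q)\leq\delta\leq1$. The eigenvalues of $D$ on $\ket\mu^\perp$ are at most $1-\delta$, and condition \eqref{eq:condition} rearranges to $\lambda\geq1-c\delta$. Proposition \ref{prop:vote} with $W=RS$ gives the circuit.

For the overlap, put $s=\braket{\mu|\pi}^2$. Splitting $\ket\pi$ along $\ket\mu$ and its orthogonal complement gives
\[
\braket{\pi|D|\pi}\leq\lambda s+\lambda(1-\gamma(Q))(1-s)=\lambda-\lambda\gamma(Q)(1-s),
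\]
which is \eqref{eq:overlap}.
\textbf{End of proof.}

\paragraph{One-step reflections alone do not suffice.}
This paragraph justifies the last remark of Section \ref{sec:access} and is not used in the proofs above. Let $\nu$ be a positive distribution on $\{1,\dots,N\}$, and add three states $\mathsf A,\mathsf B,\mathsf C$. From $\mathsf A$, the chain stays or moves to $\mathsf B$, with probability $1/2$ each. From $\mathsf B$ it moves to a sample of $\nu$, from there to $\mathsf C$, and from $\mathsf C$ to $\mathsf A$. This chain is ergodic, with
\[
\pi(\mathsf A)=2/5,\qquad\pi(\mathsf B)=\pi(\mathsf C)=1/5,\qquad\pi(y)=\nu(y)/5 .
\]
Its time-reversal exchanges the roles of $\mathsf B$ and $\mathsf C$. For $t\geq1$, the restriction of $P^t(x,\cdot)$ to $\{1,\dots,N\}$ is proportional to $\nu$, so $\tau$ depends on neither $N$ nor $\nu$. Lemma \ref{lem:gap} gives $1/\trev\geq\gamma_\tau/\tau\geq1/(2\tau)$. Thus $\trev\tau$ is bounded by an absolute constant.

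Suppose that a circuit depends on $\nu$ only through calls to $R$ and $R^\star$, and satisfies \eqref{eq:goal} for all $\nu$, with $\ket\phi=\ket\pi$ and $\epsilon=1/4$. Here $V$ may be the identity, $\square$, $\square^\star$, or the isometry \eqref{eq:encoding}. By continuity, \eqref{eq:goal} still holds when $\nu$ is concentrated on one unknown point $y_0$. Each call to $R$ or $R^\star$ can then be simulated with $\mathcal O(1)$ calls to an oracle that tests equality with $y_0$.

The input $V\ket{\mathsf A}$ does not depend on $y_0$, and $\bra{y_0}(2\ket\pi\bra\pi-1)\ket{\mathsf A}=2\sqrt2/5>1/2$. Measuring the output therefore finds $y_0$ with probability at least $1/16$. Finding a marked item among $N$ with constant probability requires $\Omega(\sqrt N)$ quantum queries \cite{bbbv}, so the circuit makes $\Omega(\sqrt N)$ calls.

\end{document}
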